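\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cE}{\mathcal E}
\newcommand{\ba}{\mathbf a}

\begin{document}
\centerline{\LARGE Stable packings of compressed soft spheres}
\centerline{\LARGE that violate the square-root contact bound}
\vskip 1cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\centerline{\textbf{Abstract}}
\vskip .4cm

Variational arguments, effective medium theory and random matrix models predict that soft spheres at pressure $p$ can be stable only if their mean contact number $Z$ exceeds $2d$ by an amount at least of order $\sqrt p$. We prove that this is not a necessary condition for stability. We construct periodic packings of unequal harmonic spheres, with all contact forces of order $p$ and stable at every wave vector, for which $Z-4=O(p\log(1/p))$ in two dimensions and $Z-6=O(p^{5/6}\log(1/p))$ in three. We also prove that the qualitative prediction is correct. In every dimension $d\ge2$, stable periodic packings which satisfy uniform bounds on density and forces and a Poincar\'e inequality have $Z-2d\ge\exp(-Cp^{-4}\log(1/p))$, whatever the size of the unit cell.

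\section{Introduction}

An unstressed network of springs in $d$ dimensions needs a mean connectivity $Z\ge2d$ to be rigid \cite{maxw}. Tension relaxes this requirement and compression makes it more severe \cite{alex}. In simulations of harmonic soft spheres at small pressure $p$, the excess $\delta Z=Z-2d$ is of order $\sqrt p$ \cite{ohern}.

In \cite{wsnw} this observation is explained by an extended Maxwell criterion, according to which stability requires
\begin{equation}\label{crit}
\delta Z\ge \mathrm{const}\,\sqrt p
\end{equation}
in any dimension; see also \cite{wyart}. Simulated packings saturate this bound, and for this reason they are called marginally stable. The derivation concerns amorphous packings. It assumes that a finite fraction of the zero modes created by cutting the system are extended.

In \cite{degiuli} the same stability line is found by effective medium theory. In \cite{pern} applied stress is added to the random block matrix model of \cite{pari,benet}. For $d\to\infty$ the spectral distribution is a translated Marchenko--Pastur law, and the critical compressive strain is $e_c\simeq\delta Z^2/(16d^3)$. In that model the stress is not balanced and the graph is not embedded in space, and simulations in low dimensions show unstable modes also below $e_c$. This leaves open which stability constraint holds for actual packings in finite dimensions.

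Crystals with $Z=2d$ can have zero modes which are exponentially localized at a cut \cite{kl}. Their bulk zero modes are then confined to Weyl points or lines \cite{weyl,lines}. In \cite{ssl} boundary modes of this kind are found numerically in jammed packings and are used to question the assumption made in \cite{wsnw}. It is also noted there that pressure makes Weyl modes unstable, so that such crystals do not by themselves contradict (\ref{crit}).

In this paper we construct stable packings, in two and three dimensions, which violate (\ref{crit}) by a power of $p$. We start from sphere crystals with $Z=2d$ which carry a compressive stress and have few soft modes, and we add a small density of contacts. Adding bonds to an unstressed isostatic lattice is studied by effective medium theory in \cite{mxl}. In three dimensions we choose the new contacts by random sampling, as in spectral sparsification \cite{ss}. Our packings are designed, so they do not contradict the scaling measured after a random quench. They show that stability alone does not force that scaling.

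We then prove that, under regularity conditions, stability does force a positive $\delta Z$, independent of the size of the system. For a fixed crystal with $Z=2d$ one expects an instability from the zero-energy strains of \cite{guest}, and from the hyperbolic character of isostatic elasticity \cite{tw,rzsm}. Our bound is uniform over all unit cells, so it also concerns disordered packings. We know of no earlier proof of such a bound, and of no earlier counterexample to (\ref{crit}).

In Section 2 we define the model and state the two theorems. Subsections 2.1 and 2.2 contain the constructions in two and three dimensions, and subsection 2.3 the lower bound.

\section{Soft spheres with applied stress near the isostatic point}

Consider a periodic packing of spheres in $\mathbb R^d$ with centres $x_i$. For a pair $e=(i,j)$ let $r_e=|x_j-x_i|$ and $n_e=(x_j-x_i)/r_e$, and let $\delta_e$ be the sum of the two radii minus $r_e$. The pair is a contact if $\delta_e>0$; it then has energy $\delta_e^2/2$ and carries the force $\delta_e$. The packing is in equilibrium if the forces on each sphere add to zero.

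A displacement $u$ is \emph{admissible} if it is periodic under some finite-index sublattice of the period lattice. Sums and norms are taken over one period of $u$. Put $\nabla_eu=u_j-u_i$ and $(Su)_e=n_e\cdot\nabla_eu$. A self-stress is an element of $\ker S^*$. At an equilibrium, the second order change of the energy is given by \cite{alex}
\begin{equation}\label{hess}
2\,\delta E=\sum_e\Big(1+\frac{\delta_e}{r_e}\Big)(Su)_e^2-\sum_e\frac{\delta_e}{r_e}|\nabla_eu|^2 ,
\end{equation}
where the sums run over the contacts. An equilibrium is \emph{stable} if $\delta E\ge0$ for all admissible $u$. The letters $c,C$ denote positive constants which do not depend on $p$ and may change from line to line.

\begin{theorem}\label{th1}
Let $d=2$ or $3$. For every small enough $p>0$ there is a periodic packing in equilibrium, with connected contact graph and radii in $[c,C]$, such that $cp\le\delta_e\le Cp$ for every contact,
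\[
2\,\delta E\ge p\,\|\nabla u\|^2\quad\text{for every admissible }u,
\]
and
\[
Z-4\le Cp\log(1/p)\quad(d=2),\qquad Z-6\le Cp^{5/6}\log(1/p)\quad(d=3).
\]
\end{theorem}

The pressure and the compressive strain $e$ of \cite{degiuli,pern} are both of order $p$. Hence $e/\delta Z^2\to\infty$ along these stable packings.

For the lower bound write $\delta_e=pf_e$. Cubes are half-open and parallel to the axes, $KQ$ is the cube $Q$ dilated by $K$ about its centre, and $e\in Q$ means that the midpoint of $e$ is in $Q$. Put
\[
\cE_Q(u)=\sum_{e\in Q}\frac{f_e}{r_e}|\nabla_eu|^2 .
\]
Given $K,\ell_0\ge1$, we call a packing $(K,\ell_0)$-\emph{regular at pressure $p$} if its radii are at most $K$, its centres are at least $1/K$ apart, and every cube $Q$ of side $\ell\ge\ell_0$ has the following properties:
\begin{itemize}
\item[(R1)] $Q$ contains at least $\ell^d/K$ centres, and $\sum_{e\in Q}f_e^2\le K\ell^d$;
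\item[(R2)] $\min_m\sum_{x_i\in Q}|u_i-m|^2\le K\ell^2\,\cE_{KQ}(u)$ for every $u$.
\end{itemize}
Rattlers are removed beforehand. The Poincar\'e inequality (R2) says that the force network is well connected on large scales. It does not assume rigidity, and it allows arbitrarily weak contacts.

\begin{theorem}\label{th2}
Let $d\ge2$ and $0<p\le1/2$. A stable periodic packing which is $(K,\ell_0)$-regular at pressure $p$ satisfies
\[
Z-2d\ge\ell_0^{-d}\exp\big(-Cp^{-4}\log(1/p)\big),
\]
where $C$ depends only on $d$ and $K$.
\end{theorem}

The packings of Theorem \ref{th1} are regular with $K,\ell_0$ independent of $p$, because they are bounded local modifications of a fixed connected periodic graph, with $c\le f_e\le C$.

Both constructions use the following remark. Suppose that a reference network with directions $n_e^0$ satisfies the Korn inequality
\begin{equation}\label{korn}
\sum_e(n^0_e\cdot\nabla_eu)^2\ge\kappa\|\nabla u\|^2
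\end{equation}
for all admissible $u$. If a packing has the same graph and $|n_e-n_e^0|^2\le\kappa/4$, then $\|Su\|^2\ge\frac\kappa4\|\nabla u\|^2$. If it is also in equilibrium, (\ref{hess}) gives
\begin{equation}\label{suff}
2\,\delta E\ge\Big(\frac\kappa4-\max_e\frac{\delta_e}{r_e}\Big)\|\nabla u\|^2 .
\end{equation}
So we need (\ref{korn}) with $\kappa$ a large multiple of $p$, and an exact equilibrium near the reference network.

In each construction we eliminate all the spheres except one per unit cell. This leaves a translation invariant operator $R$ with a $d\times d$ symbol $R(q)$. Let $|q|$ be the distance from $q$ to the reciprocal lattice, and let $|q|\gamma(q)$ be the least singular value of $R(q)$, with $\gamma(0)=0$. Since $R$ annihilates translations, $\|R(q)\|\le C|q|$, and so
\begin{equation}\label{gamma}
c\,|q|^{-d}\,|\det R(q)|\le\gamma(q)\le C .
\end{equation}
We write $\hat u$ for the unitary Fourier transform of the displacement of the retained spheres.

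\subsection{Two dimensions}

\paragraph{The crystal.}
Take the lattice $14\mathbb Z\times8\mathbb Z$. Put disks of radius $5/\sqrt2$ at $\mathsf A=(0,0)$ and $\mathsf C_\pm=(\pm7,1)$, and disks of radius $5-5/\sqrt2$ at $\mathsf B_\pm=(\pm3,4)$, and repeat periodically. Let $\mathsf A'=(0,8)$. A cell contains four disks and the eight tangencies
\[
\mathsf{AB}_\pm,\qquad \mathsf B_\pm\mathsf A',\qquad \mathsf B_\pm\mathsf C_\pm,\qquad \mathsf{AC}_\pm .
\]
All other pairs are strictly separated. The forces $7,\ 25,\ 24,\ 72\sqrt2$ on these four types form a positive self-stress $f^0$.

Let $(X,Y)$ be the displacement of the translates of $\mathsf A$. Denote by $\partial_\pm$ the forward and backward horizontal differences, and by $\partial$ the forward vertical difference. If the triangles $\mathsf{AB}_\pm\mathsf C_\pm$ are not stretched, they rotate by $\theta_\pm=\partial_\pm Y/14\mp\partial_\pm X/2$. The bonds $\mathsf B_\pm\mathsf A'$ are then unstretched exactly when
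\[
Ru:=\big(\partial X+4(\theta_++\theta_-),\ \partial Y-3(\theta_+-\theta_-)\big)
\]
vanishes. The disks $\mathsf C$, and then the disks $\mathsf B$, are each attached by two non-parallel bonds to disks already considered. Hence, for a general displacement, $Ru$ is a local linear combination of the stretches, and
\begin{equation}\label{elim}
\|Ru\|\le C\|Su\|,\qquad \|\nabla u\|^2\le C\|Su\|^2+C\sum_q|q|^2|\hat u(q)|^2 .
\end{equation}

With $q\in(\mathbb R/2\pi\mathbb Z)^2$, $z=e^{iq_2}$ and $h=2-2\cos q_1$, we have
\[
R(q)=\begin{pmatrix}z-1+2h&\frac{4i}7\sin q_1\\ 3i\sin q_1&z-1+\frac3{14}h\end{pmatrix},\qquad
\frac{\det R}z=2\cos q_2-2+h\Big(\frac{31}{14}-\frac{\bar z}2\Big).
\]
The imaginary part of the last expression is $\frac12h\sin q_2$. So the zero set is $W=\{0,\pm q^*\}$, where $q^*=(\arccos\frac5{19},\pi)$. At $\pm q^*$ the real and imaginary parts have independent gradients. Near $0$ their leading terms are $\frac{12}7q_1^2-q_2^2$ and $\frac12q_1^2q_2$, so that $|\det R|\ge c|q|^3$. By (\ref{gamma}),
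\begin{equation}\label{dist}
\gamma(q)\ge c\,\mathrm{dist}(q,W).
\end{equation}

\paragraph{One more disk per period.}
In one cell out of $L\times L$ insert a disk $\mathsf D$ tangent to $\mathsf A$, $\mathsf A'$ and $\mathsf B_+$. Its centre $(0.95\ldots,4)$ is inside their triangle, its radius is $0.57\ldots$, and it meets no other disk. Then
\begin{equation}\label{z2}
Z-4=\frac2{4L^2+1}.
\end{equation}
The five bonds among $\mathsf A,\mathsf A',\mathsf B_+,\mathsf D$ form two triangles with a common side. Therefore the value of $\partial Y$ in this cell is a linear combination of their stretches. The bounds (\ref{elim}) remain true. Let $B(q)a=(z-1)a_2$ be the symbol of $\partial Y$. Then
\begin{equation}\label{RB}
|R(q)a|^2+|B(q)a|^2\ge c|q|^2|a|^2 .
\end{equation}
By compactness it is enough to exclude a common null vector at $\pm q^*$, and in the limit $q\to0$ along any direction. At $\pm q^*$, $Ba=0$ gives $a_2=0$, and the second row of $R$ gives $a_1=0$. In the limit, $R/|q|$ is singular only in the directions $q_2^2=\frac{12}7q_1^2$, where the same argument applies.

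Choose $L$ odd and such that $2Lq_1^*$ is at distance at least $c$ from $2\pi\mathbb Z$. Since $4q_1^*\notin2\pi\mathbb Z$, one of any two consecutive odd numbers will do. Then $Lq^*$ and $2Lq^*$ stay away from $2\pi\mathbb Z^2$. It follows that all the points of a coset $k+\frac{2\pi}L\mathbb Z^2$, except the point $q_0$ nearest to $W$, are at distance at least $c/L$ from $W$. Denoting the sum over these points by $\sum'$, we get from (\ref{dist})
\begin{equation}\label{sums}
{\sum}'\gamma^{-1}\le CL^2,\qquad {\sum}'\gamma^{-2}\le CL^2\log L,\qquad {\sum}'\gamma^{-8/3}\le CL^{8/3}.
\end{equation}

Consider a Bloch wave whose Fourier transform is supported on this coset. We have
\[
H:=\sum_q|R(q)\hat u(q)|^2+L^{-2}\Big|\sum_qB(q)\hat u(q)\Big|^2\le C\|Su\|^2 .
\]
For $q\ne q_0$ we use $|q||\hat u|\le|R\hat u|/\gamma$. This gives $\sum'|q|^2|\hat u|^2\le CL^2H$. With (\ref{sums}) and the Cauchy--Schwarz inequality it also gives $|B(q_0)\hat u(q_0)|^2\le CL^2(\log L)H$. Now (\ref{RB}) at $q_0$ and (\ref{elim}) prove (\ref{korn}) with
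\[
\kappa=\frac c{L^2\log L}.
\]
We take the largest allowed $L$ for which $\kappa\ge K_1p$, where $K_1$ is a large constant. By (\ref{z2}), $Z-4\le Cp\log(1/p)$.

\paragraph{The equilibrium.}
Let $S_0$ be the operator $S$ of the crystal without $\mathsf D$. By (\ref{elim}), the symbol of $\nabla S_0^{-1}$ is $O(1/\gamma)$ outside $W$. At $q=0$ the kernel of $S_0$ consists of the translations. Moreover every stretch pattern with the period of the crystal is produced by a periodic plus an affine displacement, since $Ru$ takes any constant value on affine $u$. We now use (\ref{sums}) with $k=q_0=0$.

Let $\mathsf D$ push its three neighbours with fixed positive forces which add to zero. These are balanced by a stress on the crystal whose Fourier coefficients are $O(1/\gamma)$ for $q\neq0$ and $O(1)$ for $q=0$. By the first bound in (\ref{sums}) this stress is uniformly bounded. Adding a small multiple of the resulting self-stress to $f^0$, we obtain a self-stress $f$ with $c\le f_e\le C$ on all the bonds.

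Next solve $S_0w=-f$ on the crystal, with $w$ affine plus $L$-periodic. The Hausdorff--Young inequality and the last bound in (\ref{sums}) give
\[
\sum_e|\nabla_ew|^4\le CL^2 .
\]
Displace the crystal by $pw$. Choose the centre and the radius of $\mathsf D$ so that its three overlaps are also $pf_e$ to first order. All the overlaps are now $pf_e+O(p^2|\nabla_ew|^2)=pf_e(1+o(1))$, and the directions have changed by $O(p|\nabla_ew|)=o(\sqrt p)$. Thus the force vectors $\delta_en_e$ differ from the balanced vectors $pf_en_e^0$ by $O(p^2L)$ in $\ell^2$.

From this configuration, minimize the energy over the $L$-periodic $u$ with $\|Su\|\le\epsilon p$, where $\epsilon$ is a small constant. On this set $\|\nabla u\|^2\le4\epsilon^2p/K_1$, and each length changes by $(Su)_e+O(|\nabla_eu|^2)$. So no contact opens or closes, and the overlaps stay of order $p$. The change of the energy is at least
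\[
\tfrac14\|Su\|^2-Cp\|\nabla u\|^2-C\|\nabla u\|^4-Cp^2L\|\nabla u\| .
\]
As $K_1$ is large and $L\sqrt p\to0$, this is positive when $\|Su\|=\epsilon p$. The minimum is therefore attained in the interior, and it is an equilibrium. Its directions satisfy $|n_e-n_e^0|^2\le\kappa/4$, so (\ref{suff}) proves Theorem \ref{th1} for $d=2$.

\subsection{Three dimensions}

\paragraph{The crystal.}
Let $\Gamma=\{x\in\mathbb Z^3:x_1\equiv x_2\equiv x_3 \bmod 2\}$ be the body-centred cubic lattice. Its reciprocal lattice is $\Gamma^*=\{\pi n:n\in\mathbb Z^3,\ n_1+n_2+n_3\text{ even}\}$. At each point of $\Gamma$ we put a \emph{host} sphere, of radius close to $\sqrt3/2$.

In half of the tetrahedral holes we put \emph{guest} spheres, of radius close to $(\sqrt5-\sqrt3)/2$. A guest of class 3 sits at a point $b\in\Gamma+(1,0,\frac12)$ and touches the four hosts $b+y$, where $y$ ranges over
\[
Y_3=\{(\pm1,0,-\tfrac12),\ (0,\pm1,\tfrac12)\}.
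\]
Classes 1 and 2, and the sets $Y_1,Y_2$, are obtained by cyclic permutations of the coordinates. A guest is at distance at least $\sqrt{13}/2$ from the other hosts, and at least $1/\sqrt2>\sqrt5-\sqrt3$ from the other guests, so it touches nothing else. If the hosts do not touch each other, a cell contains four spheres and twelve contacts, and $Z=6$.

Since the vectors of $Y_k$ add to zero, the displacement of a guest drops out of the sum of its four stretches. Up to a constant factor this sum is
\[
(Ru)(b)=\sum_{y\in Y_k}y\cdot u(b+y).
\]
The bounds (\ref{elim}) hold again. Put $c_j=\cos q_j$, $s_j=\sin q_j$ and $w_j=e^{iq_j/2}$. Then
\[
\frac{R(q)}{2i}=\begin{pmatrix}g_1&s_2\bar w_1&s_3w_1\\ s_1w_2&g_2&s_3\bar w_2\\ s_1\bar w_3&s_2w_3&g_3\end{pmatrix},
\qquad g_1=\frac i2(c_2\bar w_1-c_3w_1),
\]
with $g_2,g_3$ defined cyclically.

\begin{lemma}\label{cover}
For $0<\epsilon\le1$, the set $\{\gamma\le\epsilon\}\subset\mathbb R^3/\Gamma^*$ can be covered by $C\epsilon^{-4/3}$ balls of radius $\epsilon$.
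\end{lemma}

\begin{proof}
Let $F+iG$ be the determinant of the above matrix, with $F,G$ real. It is invariant under cyclic permutations, and periodic under $\Gamma^*$ up to sign. With $\Theta=(q_1+q_2+q_3)/2$, expansion gives
\begin{align*}
F+iG&=2s_1s_2s_3\cos\Theta-\tfrac14c_1c_2c_3\sin\Theta+\tfrac14\sum_{\rm cyc}(c_2c_3-4s_2s_3)\,g_1\bar w_2w_3,\\
g_1\bar w_2w_3&=c_2c_3\sin\Theta-\tfrac12\cos\Theta\sin(q_2+q_3)+\tfrac i2\sin\Theta\sin(q_3-q_2).
\end{align*}
Using $c_2c_3-4s_2s_3=\frac52\cos(q_2+q_3)-\frac32\cos(q_2-q_3)$, one finds that the imaginary part factorizes:
\begin{equation}\label{G}
G=\tfrac38\sin\Theta\,\sin(q_3-q_2)\sin(q_1-q_3)\sin(q_2-q_1).
\end{equation}
Up to the symmetries, $G$ vanishes only on the planes $\Theta=0$ and $q_1=q_2$. On these planes
\begin{align}
F&=\tfrac58s_1s_2s_3&&(\Theta=0),\label{F1}\\
F&=\sin(q_3/2)\,H&&(q_1=q_2),\label{F2}\\
F&=\sin^3(q_1/2)(3c_1+2)(3c_1^2-2)&&(q_1=q_2=q_3),\label{F3}
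\end{align}
where
\[
H=\tfrac14c_1(c_1^2+c_3^2-2c_1^2c_3)+c_1s_1^2c_3-s_1s_3(2s_1^2-c_1^2+c_3).
\]
By (\ref{gamma}) it is enough to cover $\Omega_\epsilon=\{|F+iG|\le\epsilon|q|^3\}$ for small $\epsilon$.

\emph{Away from the origin.} As $F$ and $G$ are Lipschitz, it suffices to show that $\Omega_\epsilon$ has volume $O(\epsilon^{5/3})$ near each common zero $q_0\notin\Gamma^*$.

Suppose first that more than one factor in (\ref{G}) vanishes at $q_0$. Then we may assume that $q_0$ is on one of the lines $(t,t,-2t)$ and $(t,t,t)$. By (\ref{F1}) and (\ref{F3}), $F$ has a simple zero along the line, and two or three factors of $G$ vanish at $q_0$. Take as coordinates $F$ and two linear forms which vanish on the line. In the plane of the latter, $|G|$ is comparable to a product of two or three pairwise independent linear forms. Its sublevel set has area $O(\epsilon^{2/3})$, which gives the required volume.

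If only one factor vanishes, $\Omega_\epsilon$ lies within $C\epsilon$ of the corresponding plane. We then need the set $\{|F|\le C\epsilon\}$ in that plane to have area $O(\epsilon^{2/3})$ near $q_0$. On $\Theta=0$ the zeros of (\ref{F1}) outside $\Gamma^*$ are simple. On $q_1=q_2$ there are three cases.
\begin{itemize}
\item If $c_3=1$, then $s_1\ne0$ and $H=\frac54c_1s_1^2$. So $F$ has a simple zero or a normal crossing.
\item If $c_3=-1$, then $H=\frac14c_1(7c_1^2-3)$, whose zeros are simple.
\item If $s_3\ne0$, then $H=0$ implies $c_1\neq0$. In the local coordinates $v=\tan^2(q_3/2)>0$ and $r=\tan q_1/\tan(q_3/2)$, the function $H$ is a non-vanishing multiple of
\[
5r^2+(4+16r-2r^2-24r^3)\,v-(3r^2+8r^3)\,v^2 .
\]
The three coefficients have no common zero. So either the root in $v$ is simple, or the coefficient of $v^2$ is nonzero and we can complete the square. The discriminant has degree six in $r$, and hence vanishes to order at most six. The area is at most $C\int\min(\epsilon^{1/2},\epsilon|r-r_0|^{-3})\,dr\le C\epsilon^{2/3}$.
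\end{itemize}

\emph{Near the origin.} The function $F$ is odd. Linearizing the matrix gives $F=\frac58q_1q_2q_3+O(|q|^5)$, and (\ref{F2}) gives $F(0,0,q_3)\sim q_3^5/32$.

In a narrow cone around the third axis we therefore have $F/q_3\ge\frac58q_1q_2+q_3^4/64$ and $|G|\ge c|q_1-q_2||q|^3$. On $\Omega_\epsilon$ this implies $|q_1-q_2|\le C\epsilon$, and then $(q_1+q_2)^2+q_3^4\le C(\epsilon q_3^2+\epsilon^2)$. So this part of $\Omega_\epsilon$ lies in a box with sides $C\epsilon,C\epsilon,C\sqrt\epsilon$.

Outside the cones around the three axes, a point of $\Omega_\epsilon$ has one coordinate, say $q_1$, much smaller than $|q|$, and the other two comparable to $|q|$. There $|\partial_1F|\ge c|q|^2$, and $\{F=0\}$ is a graph $q_1=\psi(q_2,q_3)$ with small Lipschitz constant. Thus $|q_1-\psi|\le C\epsilon$. By (\ref{G}), either $|q_2-q_3|\le C\epsilon$ or $|\Theta|\le C\epsilon$. So this part of $\Omega_\epsilon$ lies within $C\epsilon$ of finitely many Lipschitz curves. In both regions $C/\epsilon$ balls suffice.
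\end{proof}

\paragraph{The added contacts.}
We shall enlarge a few hosts, called defects, so that they touch their eight nearest neighbours. Up to a constant factor, the new stretches at a defect $x$ are the components of
\[
(Bu)(x)=\big(v\cdot(u(x+v)-u(x))\big)_{v\in\{\pm1\}^3}.
\]

\begin{lemma}\label{ell}
The symbols $R(q)$ and $B(q)$ satisfy (\ref{RB}).
\end{lemma}

\begin{proof}
Suppose that $R$ and $B$ annihilate the affine field $a\,(n\cdot x)$, with $n\ne0$. Its symmetric gradient $E$ satisfies $E_{kk}=2\,\mathrm{tr}E$ for all $k$, and $v\cdot Ev=0$ for all $v\in\{\pm1\}^3$. Hence $E=0$ and $a=0$. This settles the limit $q\to0$.

Let now $q\notin\Gamma^*$, and suppose that $R(q)a=0$ and $B(q)a=0$ with $a\ne0$. Let $v_0,\dots,v_3$ be the vectors in $\{\pm1\}^3$ with an even number of minus signs. They add to zero, and any three form a basis of $\Gamma$. At most two of them are orthogonal to $a$, so two of them, say $v_0$ and $v_1$, have $e^{iq\cdot v_j}=1$. Then $e^{iq\cdot x}=\zeta^{n\cdot x}$ on $\Gamma$, where $\zeta\ne1$ and $n\cdot v_j=0,0,1,-1$.

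The four hosts of a guest form a closed path which uses each $v_j$ once. So $n\cdot x$ takes at most two consecutive values on them, as it does on a pair of nearest neighbours. On such a set the wave $ae^{iq\cdot x}$ is a constant plus a nonzero multiple of $a\,(n\cdot x)$. This contradicts the first paragraph, and compactness concludes the proof.
\end{proof}

Let $\kappa$ be small, let $M$ be a prime between $\kappa^{-3/2}$ and $2\kappa^{-3/2}$, and put $\rho=K_2\kappa^{5/6}\log(1/\kappa)$, where $K_2$ is a large constant. We first choose a period which avoids the soft modes.

\begin{lemma}\label{latt}
There is a sublattice $\Lambda\subset\Gamma$ of index $M$, with no nonzero vector of length at most $10$, such that the nonzero points $q$ of $\Lambda^*/\Gamma^*$ satisfy
\[
|q|\ge cM^{-1/3},\qquad \frac1M\sum_{q\ne0}\gamma(q)^{-1}\le C,\qquad \frac1M\sum_{q\ne0}\gamma(q)^{-2}\le CM^{1/5}.
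\]
\end{lemma}

\begin{proof}
Take $g$ uniformly in $M^{-1}\Gamma^*/\Gamma^*$ and let $\Lambda=\{x\in\Gamma:g\cdot x\in2\pi\mathbb Z\}$. A given short vector belongs to $\Lambda$ with probability $1/M$. The group $\Lambda^*/\Gamma^*$ consists of the multiples $jg$, each of which is uniform for $0<j<M$. By Lemma \ref{cover}, $P(\gamma(jg)\le\epsilon)\le C\epsilon^{5/3}$ for $\epsilon\ge1/M$. A union bound shows that, with probability at least $3/4$, all these points have $|jg|\ge cM^{-1/3}$ and $\gamma(jg)\ge cM^{-3/5}$. Restricted to this event, $\gamma^{-1}$ has expectation at most $C$, and $\gamma^{-2}$ at most $CM^{1/5}$. Markov's inequality gives the result.
\end{proof}

Call a \emph{load} a bounded vector field $\varphi$ on $\Gamma$ with zero sum and support in $|x|\le2$. Its Fourier series is $O(|q|)$. By Lemma \ref{latt}, there is a $\Lambda$-periodic function $G_\varphi$ on the guests, linear in $\varphi$ and with zero mean on each class, such that $R^*G_\varphi$ is the periodization of $\varphi$ and
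\begin{equation}\label{green}
\|G_\varphi\|_\infty\le C\|\varphi\|_\infty,\qquad \|G_\varphi\|^2\le CM^{1/5}\|\varphi\|_\infty^2 .
\end{equation}
Let $\varphi_0$ be the load equal to $v/\sqrt3$ at each $v\in\{\pm1\}^3$ and to zero elsewhere.

\begin{lemma}\label{def}
There is a $\Lambda$-periodic set $D\subset\Gamma$, with at most $2\rho M$ points per period and mutual distances greater than $10$, such that
\begin{gather}
\|Ru\|^2+\sum_{x\in D}|(Bu)(x)|^2\ge c\kappa\sum_q|q|^2|\hat u(q)|^2\quad\text{for all admissible }u,\label{k3}\\
\Big\|\sum_{x\in D/\Lambda}G_{\varphi_0}(\cdot-x)\Big\|_\infty\le C.\label{sup}
\end{gather}
\end{lemma}

\begin{proof}
Put each point of $\Gamma/\Lambda$ in $D$ independently with probability $\rho$. We show that each property holds with probability tending to one as $\kappa\to0$. For the size of $D$ this follows from $\rho M\to\infty$. The expected number of close pairs is $O(\rho^2M)$, which tends to zero.

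At a given guest, the sum in (\ref{sup}) has mean zero. It is a sum of independent centred terms bounded by a constant $b_0$, and by (\ref{green}) its variance is at most $C\rho M^{1/5}\le\kappa^{1/2}$. Its exponential moments at $\pm\theta$ are therefore at most $\exp(\theta^2e^{\theta b_0}\kappa^{1/2})$. Choosing $e^{\theta b_0}=\kappa^{-1/4}$, we see that it exceeds $8b_0$ in modulus with probability $O(\kappa^2)$. There are only $3M$ guests, so (\ref{sup}) follows.

For (\ref{k3}) we use the matrix Chernoff bound \cite[Theorem 1.1]{tropp}: if independent positive semidefinite $N\times N$ matrices have norm at most $\beta$ and their expectations add to the identity, then their sum is at least $\frac12I$ with probability at least $1-Ne^{-1/(8\beta)}$.

Fix $k\notin\Lambda^*$ and consider the $3M$-dimensional space of waves with $q\in k+\Lambda^*$. The random quadratic form
\[
\|Ru\|^2+\frac\kappa\rho\sum_{x\in D/\Lambda}|(Bu)(x)|^2
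\]
has expectation $A=R^*R+\kappa B^*B$. By Lemma \ref{ell}, $A(q)\ge c(\gamma(q)^2+\kappa)|q|^2$. The points $q$ are $c\sqrt\kappa$-separated. So by Lemma \ref{cover}, for $\epsilon\ge\sqrt\kappa$, at most $CM\epsilon^{5/3}$ of them have $\gamma\le\epsilon$. After conjugation by $A^{-1/2}$, the term of a single $x$ thus has trace at most
\[
\frac C{\rho M}\sum_q\frac\kappa{\gamma(q)^2+\kappa}\le\frac{C\kappa^{5/6}}\rho=\frac C{K_2\log(1/\kappa)} .
\]
The deterministic term can be split into many small equal parts. Since $\kappa\le\rho$, the Chernoff bound shows that (\ref{k3}) holds at $k$, except with probability $3M\kappa^{cK_2}$.

Let $k\neq0$ range over the Voronoi cell of $\Lambda^*$. All the points $q\ne k$ then have $|q|\ge c\sqrt\kappa$. In the variables $|q|\hat u(q)$, the left side of (\ref{k3}) is therefore a Lipschitz function of the pair $(k,k/|k|)$, with constant at most $\kappa^{-C}$ whatever $D$ is. So, after halving $c$, it suffices to check (\ref{k3}) on a net of $\kappa^{-C}$ values of $k$. For large $K_2$ a union bound does this. The case $k=0$ follows by continuity.
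\end{proof}

By (\ref{elim}) and (\ref{k3}), the network with defects at $D$ satisfies (\ref{korn}) with constant $c\kappa$. It has $4M$ spheres and at most $12M+16\rho M$ contacts per period, so $Z-6\le8\rho$. We take $\kappa=K_1p$, with $K_1$ a large constant.

\paragraph{The equilibrium.}
The hosts stay exactly on $\Gamma$. The defects have radius $\sqrt3/2+(1+\eta)p$, where $\eta$ is a small constant, and the other hosts have radius $\sqrt3/2-p$. Each defect overlaps its eight neighbours by $\eta p$, and no other hosts touch.

Let $t$ be a $\Lambda$-periodic function on the guests with values in $[\frac12,\frac32]$. A guest $b$ which is not adjacent to a defect stays at its site, and we choose its radius so that its four overlaps equal $pt(b)$. It is then in equilibrium.

For a guest adjacent to a defect we determine centre and radius from the four equations $\sum_y\delta_yn_y=0$ and $\sum_y\delta_y=4pt(b)$. At $p=0$ their Jacobian is block diagonal, with the invertible blocks $\sum_yn_yn_y^T$ and $4$. The implicit function theorem gives a solution which is continuous in $t(b)$ and moves the centre by $O(p)$. Then $\sum_y\delta_y\,y=O(p^2)$, so $\delta_y=pt(b)+O(p^2)$.

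The force on the hosts is now
\[
p\Big(\frac2{\sqrt5}R^*t+\sum_{x\in D}(\eta\varphi_0+p\varphi_{x,t})(\cdot-x)\Big),
\]
where the $\varphi_{x,t}$ are uniformly bounded loads which depend continuously on $t$. They have zero sum because every guest is in equilibrium. Since $R^*1=0$, the force vanishes if
\[
t=1-\frac{\sqrt5}2\sum_{x\in D/\Lambda}\big(\eta G_{\varphi_0}+pG_{\varphi_{x,t}}\big)(\cdot-x).
\]
By (\ref{green}) and (\ref{sup}), the right side differs from $1$ by at most $C\eta+Cp\rho M$. Here $p\rho M=O(p^{1/3}\log(1/p))$, so the difference is less than $\frac12$ for small $\eta$ and $p$. Brouwer's theorem gives a solution $t$.

All the overlaps of this equilibrium lie between $\eta p$ and $2p$, and the directions are within $O(p)$ of the reference ones. For large $K_1$, (\ref{suff}) proves Theorem \ref{th1} for $d=3$.

\subsection{A stability constraint in every dimension}

We prove Theorem \ref{th2}. Constants now depend on $d$ and $K$. We work on a very large periodic box containing $N$ spheres, and write $\cE$ for the form $\cE_Q$ extended to the whole box. By (\ref{hess}), stability implies
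\begin{equation}\label{k}
\|Su\|^2\ge cp\,\cE(u).
\end{equation}
The contact graph is connected by (R2), so $\ker S$ consists of the translations. The space of self-stresses therefore has dimension $N\delta Z/2+d$. We shall find an approximate self-stress in every large cube.

Let $\theta=\epsilon\sqrt p$, where $\epsilon$ is a small constant fixed at the end, and put
\[
\alpha=\theta^2p,\qquad n=\lceil\theta^{-3}p^{-1}\rceil .
\]
All the cubes considered have side at least $n^2\ell_0$.

\paragraph{A cube on which the packing is homogeneous.}
For a function $t$ on the contacts define the stress tensor
\[
T_Q(t)=\frac1{|Q|}\sum_{e\in Q}t_er_e\,n_en_e^T,\qquad\text{so that}\quad |T_Q(t)|^2\le\frac C{|Q|}\sum_{e\in Q}t_e^2 .
\]
Matrix norms are Hilbert--Schmidt norms, and the corresponding product is written $A:B$. Put $F_Q=T_Q(f)$. Then $cI\le F_Q\le CI$. The upper bound follows from (R1). The lower bound follows from (R1) and (R2), applied to linear functions on $K^{-1}Q$.

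We use the subadditive Dirichlet energy of homogenization theory, see \cite{akm}. Call a centre interior to $Q$ if its distance from the complement exceeds $2K$. For a $d\times d$ matrix $A$, let $\chi_{Q,A}$ minimize $\sum_{e\in Q}(S(Ax+\chi))_e^2$ among the fields $\chi$ supported on the interior centres. Let $\tau_{Q,A}$ be the restriction of $S(Ax+\chi_{Q,A})$ to $Q$. It is linear in $A$ and is balanced at the interior centres. Define $\ba_QA=T_Q(\tau_{Q,A})$. By orthogonality,
\[
B:\ba_QA=|Q|^{-1}\langle\tau_{Q,A},\tau_{Q,B}\rangle ,
\]
so $\ba_Q$ is a symmetric operator with $0\le\ba_Q\le C$.

Divide $Q$ into $n^d$ equal cubes $b$, and denote the average over them by a bar. Then $\overline{F_b}=F_Q$. Gluing the minimizers of the small cubes and using orthogonality again, we get
\begin{equation}\label{sub}
\sum_b\sum_{e\in b}(\tau_{b,A}-\tau_{Q,A})_e^2=|Q|\;A:(\overline{\ba_b}-\ba_Q)A .
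\end{equation}
In particular $\overline{\ba_b}\ge\ba_Q$. Hence the bounded quantity $\Phi(Q)=|F_Q|^2+|\ba_Q+I|^2$ satisfies
\begin{equation}\label{incr}
\overline{\Phi(b)}-\Phi(Q)\ge\overline{|F_b-F_Q|^2}+\overline{|\ba_b-\overline{\ba_b}|^2}+2\,\mathrm{tr}(\overline{\ba_b}-\ba_Q).
\end{equation}
If the left side exceeds $\alpha^2$, we pass to a small cube on which $\Phi$ is larger by $\alpha^2$. This can happen at most $J=\lceil C\alpha^{-2}\rceil$ times. So every cube of side
\[
L_*=\ell_0\,n^{J+3}
\]
contains a cube $Q$ for which the left side of (\ref{incr}) is at most $\alpha^2$. We fix such a $Q$, and call its side $L=n\ell$.

\paragraph{A stress with a null direction.}
Let $e_1$ be the first coordinate vector. Since $d\ge2$, there is a unit vector $a$ orthogonal to $F_Qe_1$. Let $A=ae_1^T$. We claim that
\begin{equation}\label{LH}
A:\ba_QA\ge cp .
\end{equation}
The proof is a lamination argument, as in \cite{gmt}. Let $h(x_1)\in[0,\ell]$ be a sawtooth function with slope $\pm1$ on each small cube, and put
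\[
u=a\min\big(h(x_1),\mathrm{dist}(x,Q^c)\big)+\sum_b\pm\chi_{b,A},
\]
where the sum is over the small cubes which do not touch $\partial Q$. On such a cube $\nabla u=\pm\nabla(Ax+\chi_{b,A})$, up to a bounded error on $O(\ell^{d-1})$ contacts. Therefore
\[
\|Su\|^2\le|Q|\big(2A:\overline{\ba_b}A+C/n\big).
\]
Force balance says that $Ax$ and $\chi_{b,A}$ are orthogonal for $\cE_b$. Hence $\cE_b(Ax+\chi_{b,A})\ge|b|\,e_1\cdot F_be_1\ge c|b|$. By (R1), the energy $\cE_b$ of the error is $O(|b|\ell^{-1/2})$. So $\cE(u)\ge c|Q|$, and (\ref{k}) gives $A:\overline{\ba_b}A\ge cp-C/n$. With (\ref{incr}) this proves (\ref{LH}) for small $\epsilon$.

The matrix $\ba_QA$ is symmetric and $F_Q$ is positive definite. So there are a real $\lambda$ with $|\lambda|\le C$ and a unit vector $\xi$ such that $T=\ba_QA-\lambda F_Q$ satisfies $T\xi=0$. By the choice of $a$ we have $a\cdot Te_1=A:\ba_QA$. The stress $t=\tau_{Q,A}-\lambda f$ on $Q$ is balanced at the interior centres, and (\ref{sub})--(\ref{LH}) give
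\begin{equation}\label{t}
\sum_{e\in Q}t_e^2\le C|Q|,\qquad \overline{|T_b(t)-T|^2}\le C\alpha^2,\qquad cp\le|T|\le C .
\end{equation}

\paragraph{Localizing the stress.}
Translate $Q$ to $[0,L)^d$. Fix a nonzero smooth function $\psi$ with compact support in $(0,1)^d$, and let
\[
\phi(x)=\psi(x/L)\cos\frac{\xi\cdot x}{\theta L}.
\]
Write $\phi_e$ and $u_e$ for the averages over the two ends of $e$, and put $\tilde t_e=\phi_et_e$. Since $t$ is balanced on the support of $\phi$, we have $\langle t,S(\phi u)\rangle=0$ for every $u$. That is,
\begin{equation}\label{parts}
\langle\tilde t,Su\rangle=-\sum_et_e\,(\nabla_e\phi)\;n_e\cdot u_e .
\end{equation}

Let $m_b$ be the mean of $u$ over the centres in $3b$, and let $U$ interpolate the values $m_b$ by a smooth partition of unity on the scale $\ell$. Conditions (R1) and (R2) control $u-m_b$ on $3b$, and hence the differences between neighbouring $m_b$. They give
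\[
\sum_b\sum_{e\in b}|u_e-m_b|^2+\sum_b\int_b|U-m_b|^2\le C\ell^2\cE(u),\qquad \int_Q|\nabla U|^2\le C\cE(u).
\]
We may add a constant to $u$ so that $\int_QU=0$. Then $\int_Q|U|^2$ and $\sum_b|b||m_b|^2$ are at most $CL^2\cE(u)$.

We now transform the sum in (\ref{parts}), measuring errors in units of $C|Q|^{1/2}\cE(u)^{1/2}$. Let $x_b$ be the centre of $b$. Replacing $u_e$ by $m_b$ costs $1/(\theta n)$. Replacing $\nabla_e\phi$ by $r_en_e\cdot\nabla\phi(x_b)$ costs $1/(\theta^2n)$. The sum has become $\sum_b|b|\,m_b\cdot T_b(t)\nabla\phi(x_b)$. Replacing $T_b(t)$ by $T$ costs $\alpha/\theta$, by (\ref{t}). Passing to an integral costs $1/(\theta^2n)$. Since $T\xi=0$, what remains is
\[
\int_QU\cdot T\nabla\phi=\frac1L\int_QU\cdot T(\nabla\psi)(x/L)\cos\frac{\xi\cdot x}{\theta L}\,dx .
\]
An integration by parts in the direction $\xi$ bounds this by $\theta|T|$, in the same units. Each of the errors is at most $\theta p\le C\theta|T|$. Hence
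\[
|\langle\tilde t,Su\rangle|\le C\theta\,|T|\,|Q|^{1/2}\cE(u)^{1/2}.
\]

On the other hand, (\ref{t}) shows that the tensor $T_Q$ of the stress $\phi_e\tilde t_e$ equals $T|Q|^{-1}\int_Q\phi^2+O(\alpha+1/(\theta n))$. The mean of $\phi^2$ is at least $c$, and the error is $O(\theta^2p)$. So $\|\tilde t\|\ge c|T||Q|^{1/2}>0$. Using (\ref{k}), and fixing $\epsilon$ small enough, we conclude that
\[
|\langle\tilde t,Su\rangle|\le C\epsilon\,\|\tilde t\|\,\|Su\|\le\tfrac12\|\tilde t\|\,\|Su\|\qquad\text{for every }u .
\]

\paragraph{Counting.}
Let $P$ be the orthogonal projection on the self-stresses. We have shown that $\|P\tilde t\|^2\ge\frac34\|\tilde t\|^2$. The box contains at least $cNL_*^{-d}$ disjoint cubes of side $L_*$, and the corresponding stresses $\tilde t$ have disjoint supports. Therefore
\[
\frac{N\delta Z}2+d=\mathrm{tr}\,P\ge cNL_*^{-d}.
\]
Let $N\to\infty$. Since $\log(L_*/\ell_0)\le Cp^{-4}\log(1/p)$, Theorem \ref{th2} follows.

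\section{Conclusion}

We studied how many contacts a packing of harmonic soft spheres needs in order to be stable under compression. Let $\delta Z_{\min}(p)$ be the infimum of $\delta Z$ over stable periodic packings which are $(K,\ell_0)$-regular at pressure $p$, with $K$ and $\ell_0$ fixed and large enough. For small $p$ we proved
\[
e^{-Cp^{-4}\log(1/p)}\le\delta Z_{\min}(p)\le
\begin{cases}Cp\log(1/p),&d=2,\\ Cp^{5/6}\log(1/p),&d=3.\end{cases}
\]
So compression does require a positive density of extra contacts. However, the mean field line $\delta Z\sim\sqrt p$ is not the boundary of the stability region in two or three dimensions. A proof of (\ref{crit}) for amorphous packings must use some further property, such as the extended character of the soft modes assumed in \cite{wsnw}.

The two bounds are far apart, and we have not determined the order of $\delta Z_{\min}$. Our packings contain spheres of different sizes. It remains open whether (\ref{crit}) can be violated by identical spheres, or in dimensions $d\ge4$.

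\begin{thebibliography}{99}
\bibitem{maxw} J. C. Maxwell, Phil. Mag. \textbf{27}, 294 (1864).
\bibitem{alex} S. Alexander, Phys. Rep. \textbf{296}, 65 (1998).
\bibitem{ohern} C. S. O'Hern, L. E. Silbert, A. J. Liu and S. R. Nagel, Phys. Rev. E \textbf{68}, 011306 (2003).
\bibitem{wsnw} M. Wyart, L. E. Silbert, S. R. Nagel and T. A. Witten, Phys. Rev. E \textbf{72}, 051306 (2005), cond-mat/0508415.
\bibitem{wyart} M. Wyart, \emph{On the rigidity of amorphous solids}, cond-mat/0512155, Section 5.4.
\bibitem{degiuli} E. DeGiuli, A. Laversanne-Finot, G. D\"uring, E. Lerner and M. Wyart, Soft Matter \textbf{10}, 5628 (2014).
\bibitem{pern} M. Pernici, \emph{A random matrix model for the density of states of jammed soft spheres with applied stress}, arXiv:2404.07064.
\bibitem{pari} G. Parisi, \emph{Soft modes in jammed hard spheres (I)}, arXiv:1401.4413.
\bibitem{benet} F. P. C. Benetti, G. Parisi, F. Pietracaprina and G. Sicuro, Phys. Rev. E \textbf{97}, 062157 (2018).
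\bibitem{kl} C. L. Kane and T. C. Lubensky, Nature Phys. \textbf{10}, 39 (2014).
\bibitem{weyl} D. Z. Rocklin, B. G. Chen, M. Falk, V. Vitelli and T. C. Lubensky, Phys. Rev. Lett. \textbf{116}, 135503 (2016).
\bibitem{lines} O. Stenull, C. L. Kane and T. C. Lubensky, Phys. Rev. Lett. \textbf{117}, 068001 (2016).
\bibitem{ssl} D. M. Sussman, O. Stenull and T. C. Lubensky, Soft Matter \textbf{12}, 6079 (2016), arXiv:1512.04480.
\bibitem{mxl} X. Mao, N. Xu and T. C. Lubensky, Phys. Rev. Lett. \textbf{104}, 085504 (2010).
\bibitem{ss} D. A. Spielman and N. Srivastava, SIAM J. Comput. \textbf{40}, 1913 (2011).
\bibitem{guest} S. D. Guest and J. W. Hutchinson, J. Mech. Phys. Solids \textbf{51}, 383 (2003).
\bibitem{tw} A. V. Tkachenko and T. A. Witten, Phys. Rev. E \textbf{60}, 687 (1999).
\bibitem{rzsm} D. Z. Rocklin, S. Zhou, K. Sun and X. Mao, Nature Commun. \textbf{8}, 14201 (2017).
\bibitem{tropp} J. A. Tropp, Found. Comput. Math. \textbf{12}, 389 (2012).
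\bibitem{akm} S. Armstrong, T. Kuusi and J.-C. Mourrat, \emph{Quantitative Stochastic Homogenization and Large-Scale Regularity}, Springer (2019).
\bibitem{gmt} G. Geymonat, S. M\"uller and N. Triantafyllidis, Arch. Rational Mech. Anal. \textbf{122}, 231 (1993).
\end{thebibliography}

\end{document}
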